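# Tight Bounds for DR-Submodular Maximization over the Sum of a General and a Down-Closed Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Mualem, Tukan & Feldman [16] studied the maximization of a non-negative DR-submodular function over the sum of a general convex body and a down-closed one. Their guarantee depends on three benchmark values and on the least $\ell_\infty$ norm $m$ of a point in the general body. We ask how far it can be improved. We give an explicit function of the same quantities that no algorithm can exceed with sub-exponentially many queries, and we show that it is attainable up to a factor that tends to $1$ as $m\to1$. When the benchmarks are just the optimum and the optimum of the down-closed body, the bound is attained exactly for every $m\ge 1-1/e$, and this threshold is sharp. Our algorithms also work online, and the first of them dominates the coefficients of [16] for every $m$.

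## 1 Introduction

The approximability of non-monotone DR-submodular maximization depends heavily on the shape of the constraint. Over a down-closed convex body, the classical ratio is $1/e$ [3, 13], and the optimal ratio $\chi$ is now known to lie between $0.4641$ and $0.4705$ [1, 2, 8]. Over a general convex body, no constant ratio is possible [21]. Dürr et al. [10] therefore parametrized the problem by the least $\ell_\infty$ norm $m$ of a feasible point, and the optimal ratio turned out to be $(1-m)/4$ [9, 15].

Mualem, Tukan & Feldman [16] connected the two cases through constraints of the form $\mathcal K=(\mathcal K_N+\mathcal K_D)\cap[0,1]^n$, where $\mathcal K_N$ is general and $\mathcal K_D$ is down-closed. Suppose that there are unknown vectors $q\in\mathcal K_N$ and $p_1,p_2\in\mathcal K_D$ for which the objective $F$ obeys

$$q+p_1\le\mathbf 1,\qquad F(q+p_1)\ge V,\qquad F(p_1)\ge W_1,\qquad F(p_2)\ge W_2. \tag{1}$$

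Since $p_1$ can serve as $p_2$, we may assume $W_1\le W_2$. Up to error terms, Theorem 4.1 of [16] yields the value

$$(1-m)\max_{0\le t_s\le T\le1}e^{-T}\Big[(1-e^{-t_s})V+\tfrac12t_s^2e^{-t_s}W_1+(T-t_s)W_2\Big]. \tag{2}$$

This is optimal when $W_1=W_2=0$, but [16] does not address its optimality anywhere else.

**Our contribution.** Let $\Gamma_m(V,W_1,W_2)$ be the best value that a polynomial time algorithm can guarantee under the promise (1). Define

$$\Psi_m(V,W_1,W_2)=(1-m)\max_{0\le s\le t\le1}(1-s)\Big[sV+\min\{t-s,\ e^{t-1}-e^{-1}\}\,W_1+(1-e^{t-1})W_2\Big]. \tag{3}$$

When $W_1=0$ and $W_2=W$, the promise says only that $\max_{\mathcal K}F\ge V$ and $\max_{\mathcal K_D}F\ge W$. In this case (3) becomes

$$\Phi_m(V,W)=(1-m)\max_{0\le s\le1}(1-s)\big[sV+(1-e^{s-1})W\big]. \tag{4}$$

We prove the following.

- **Inapproximability.** For every $m$, exceeding $\Psi_m$ requires exponentially many queries (Theorem 4.1).
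- **An exact answer with a sharp threshold.** The equality $\Gamma_m(V,0,W)=\Phi_m(V,W)$ holds for all $V,W$ if and only if $m\ge1-1/e$. When $W\ge V$, the bound is $(1-1/e)(1-m)W$, and it is attainable if and only if $m\ge\frac{e-2}{e-1}\approx0.418$ (Theorem 4.2 and Corollary 5.3).
- **An asymptotic answer for all three benchmarks.** We have $\Gamma_m\ge(1-O((1-m)^{1/4}))\,\Psi_m$ (Corollary 5.4). Thus, (3) is the optimal replacement for (2) as $m\to1$.
- **Better coefficients for every $m$.** The algorithm behind the exact answer dominates (2), and its online version uses one gradient per time step (Theorem 5.1 and Appendix A).

The table gives examples with $V=1$, in units of $1-m$. Its second column of guarantees comes from running an optimal down-closed algorithm on top of a minimum norm point of $\mathcal K_N$.

| $W_1$ | $W_2$ | Guarantee (2) | $\chi W_2$ | Our bound | Attained |
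|---|---|---|---|---|---|
| 0 | 1/2 | 0.250 | < 0.236 | 0.386 | for $m\ge 0.49$ |
| 0 | 1 | 0.368 | < 0.471 | 0.632 | for $m\ge 0.42$ |
| 1/2 | 1/2 | 0.281 | < 0.236 | 0.433 | as $m\to1$ |
| 1 | 1 | 0.368 | < 0.471 | 0.666 | as $m\to1$ |

We do not determine $\Gamma_m$ for small $m$. Also, our algorithms query $F$ at points of the cube outside $\mathcal K\cup\mathcal K_D$, which those of [16] do not. The inapproximability results allow such queries.

### 1.1 Related work

**Offline DR-submodular optimization.** For down-closed bodies, the ratio $0.401$ of Buchbinder & Feldman [5] was raised to $4/9$ by Aggarwal & Lu [2] and to $2\sqrt3-3$ by Aggarwal & Du [1]. Chen et al. [8] characterized the optimal ratio. The hardness of $0.478$ due to Oveis Gharan & Vondrák [17] was improved in [2, 12].

Our hard instances use Vondrák's symmetry gap method [21], with the directed arcs of [15, 21] and the directed hyperedges of [17] as building blocks. The two extra terms that give the sharp thresholds resemble gadgets in [1, 12]. The product $(1-1/e)(1-\|x\|_\infty)$ appeared earlier in a correlation gap bound of Chekuri & Livanos [7]. Our second algorithm is inspired by the fact that a linear part of a submodular objective need not suffer the loss of $1-1/e$ [11, 20].

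**Online DR-submodular optimization.** We use the reduction to online linear optimization that Pedramfar & Aggarwal [18] formulated for upper-linearizable functions. The required inequalities were known with coefficient $(1-m)/4$ for general bodies [18, 22]. Lu et al. [14] proved one with coefficient $1/e$ for down-closed bodies by integrating gradients along the path $\mathbf 1-e^{-tx}$. Lemma 5.5 extends their argument, and it contains both coefficients as special cases.

### 1.2 Paper organization

Section 2 defines the model and collects the tools we need, and Section 3 explains the main ideas. Section 4 proves the inapproximability results. Section 5 gives the matching algorithms. The appendices contain the comparison with (2) and the proof of a smoothing lemma.

## 2 Preliminaries

A continuously differentiable $F\colon[0,1]^n\to\mathbb R_{\ge0}$ is *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. We assume that $\|\nabla F\|_2\le G$, and that values and gradients can be queried anywhere in the cube.

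The sets $\mathcal K_N,\mathcal K_D\subseteq[0,1]^n$ are non-empty, compact and convex, and $\mathcal K_D$ is down-closed. We fix a vector $u\in\mathcal K_N$ of least $\ell_\infty$ norm, and assume $m=\|u\|_\infty<1$. Like the online algorithm of [16], our algorithms need to solve convex programs over sets built from $\mathcal K_N$, $\mathcal K_D$ and linear constraints, and we treat this as efficient.

Formally, $\Gamma_m(V,W_1,W_2)$ is the supremum of the values $\Gamma$ with the following property. For every $\varepsilon>0$, some algorithm running in time polynomial in $n$ and $G$ outputs $w\in\mathcal K$ with $\mathbb E[F(w)]\ge\Gamma-\varepsilon$ on every instance that has parameter $m$ and obeys (1). Clearly, $\Gamma_m$ is non-decreasing in its three arguments.

We denote by $s^*$ the maximizer in (4).

**Observation 2.1.** *Let $W>0$. If $W\ge V$, then $s^*=0$. Otherwise, $s^*$ is a stationary point in $(0,1-W/V]$. Moreover, $\Psi_m(V,W_1,W)=\Phi_m(V,W)$ whenever $W_1\le W/e$.*

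*Proof.* The derivative of the expression maximized in (4) is $(1-2s)V-(1-se^{s-1})W$. If $W\ge V$, it is negative on $(0,1)$. Otherwise, it is strictly decreasing, positive at $0$, and at most $V-W-sV$. For the last claim, raising $t$ above $s$ in the bracket of (3) gains at most $(t-s)W_1$ and loses at least $(t-s)W/e$. ∎

### 2.1 Known Results and Additional Notation

Exponentials of vectors, the product $\odot$ and the maximum $\vee$ are coordinate-wise. We write $x\oplus y=x+y-x\odot y$. For $I\subseteq[n]$, the vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere. The next lemma is standard (see [4]).

**Lemma 2.2.** *The following hold whenever all arguments of $F$ lie in the cube.*

1. *$F$ is concave along non-negative directions. In particular, $F(z\oplus v)\le F(z)+\langle(\mathbf 1-z)\odot\nabla F(z),v\rangle$.*
2. *$F(a+d)-F(a)\ge F(b+d)-F(b)$ if $a\le b$ and $d\ge\mathbf 0$.*
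3. *The function $v\mapsto F(a+b\odot v)$ is DR-submodular if $b\ge\mathbf 0$ or $b\le\mathbf 0$.*

Lemma 2.2 of Buchbinder et al. [6] states the following. If $f$ is a non-negative submodular set function, and a random set $S$ contains each element with probability at most $p$, then $\mathbb E[f(S)]\ge(1-p)f(\varnothing)$. We need a continuous form of it.

**Lemma 2.3.** *For every finite measure $\mu$ on the cube and every $v\in[0,1]^n$,*
$$\int F(z\oplus v)\,d\mu(z)\ge F(v)\cdot\min_i\int(1-z_i)\,d\mu(z).$$

*Proof.* We may assume that $\mu$ is a probability measure. Draw $z$ from $\mu$, and then put each $i$ in $S$ independently with probability $z_i$. By concavity in each coordinate, the left hand side is at least $\mathbb E[F(\mathbf 1_S\oplus v)]$. Now apply the lemma of [6] to $f(S)=F(\mathbf 1_S\oplus v)$. ∎

**Corollary 2.4.** *If $a,b\in[0,1]$, $w\ge av$ and $\mathbf 1-w\ge b(\mathbf 1-v)$, then $F(w)\ge abF(v)$.*

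*Proof.* We have $v\vee w=z\oplus v$ for some $z$ with $\|z\|_\infty\le 1-b$. Hence, $F(v\vee w)\ge bF(v)$. Since $a(v\vee w)\le w\le v\vee w$, the same argument for $F(\mathbf 1-\cdot)$ gives $F(w)\ge aF(v\vee w)$. ∎

### 2.2 Online Optimization

In the online problem, an oblivious adversary fixes objectives $F_1,\dots,F_L$. In step $\ell$, the algorithm chooses $w_\ell\in\mathcal K$, and only then may it query $F_\ell$.

Our algorithms maintain a *state* $\theta$ in a convex set $\mathcal Q$ of pairs or triples of vectors from the cube. They compete with a *comparator* $\theta^*\in\mathcal Q$. The following notation lets us ignore terms that are linear in $\theta^*-\theta$.

**Definition 2.5.** Let $X$ and $Y$ be expressions depending on $F$, $\theta$ and $\theta^*$. We write $X\succeq Y$ if
$$X+\langle\mathbb E[\Lambda\nabla F(z)],\ \theta^*-\theta\rangle\ge Y\qquad\text{for all }F,\theta,\theta^*,$$
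where the point $z$ and the matrix $\Lambda$ can be sampled efficiently from $\theta$ alone, and $\Lambda$ has operator norm $O(1)$.

Ordinary inequalities are a special case. These relations can be chained, and they can be summed or integrated with non-negative weights of total $O(1)$. To do so, sample one relation in proportion to its weight, and multiply its matrix by the total weight.

> **Algorithm 1** (given a map $w\colon\mathcal Q\to\mathcal K$ with $F(w(\theta))\succeq B(F,\theta^*)$)
>
> Choose any $\theta_1\in\mathcal Q$. For $\ell=1,\dots,L$:
> 1. Play $w_\ell=w(\theta_\ell)$.
> 2. Sample $(z,\Lambda)$ from $\theta_\ell$, and let $g_\ell=\Lambda\nabla F_\ell(z)$.
> 3. Let $\theta_{\ell+1}$ be the projection of $\theta_\ell+G^{-1}\sqrt{n/L}\cdot g_\ell$ onto $\mathcal Q$.

**Lemma 2.6** (cf. [18]). *For every $\theta^*\in\mathcal Q$, Algorithm 1 guarantees*
$$\sum_{\ell=1}^L\mathbb E[F_\ell(w_\ell)]\ge\sum_{\ell=1}^LB(F_\ell,\theta^*)-O(G\sqrt{nL}).$$
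*In particular, running it on a fixed $F$ for $O(1+nG^2/\varepsilon^2)$ steps, and returning the best point played, gives expected value at least $B(F,\theta^*)-\varepsilon$.*

*Proof.* Projected gradient ascent [23] guarantees $\sum_\ell\langle g_\ell,\theta^*-\theta_\ell\rangle=O(G\sqrt{nL})$ for every sequence of vectors of norm $O(G)$, since $\mathcal Q$ has diameter $O(\sqrt n)$. Take expectations and apply Definition 2.5. ∎

When the conclusions of Lemma 2.6 hold, we say that $B$ is *achievable*.

## 3 Our Technique

In our hard instances, a solution makes two choices. It advances a fraction $s$ of the way from $u$ towards the optimum. This raises certain harmful coordinates, and multiplies the whole objective by
$$c=(1-m)(1-s).$$
It also splits the budget of $\mathcal K_D$, giving $t$ to coordinates that resemble $p_1$ and $1-t$ to coordinates that resemble $p_2$. Hidden arcs yield returns that are linear in $s$ and $t$, while hyperedges yield returns such as $1-e^{t-1}$. Optimizing over the weights of these gadgets produces (3).

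To match this bound, an algorithm must pay the factor $c$ only once. The algorithm of [16] starts at $u$, and its steps in $\mathcal K_D$ may raise coordinates that are already large. We instead fix the output first, and trace a measured continuous greedy path [13] backwards from it. The path may leave $\mathcal K$, but it stays below the output. This suffices for (4).

The term $W_1$ needs another idea. When $m$ is close to $1$, the value of the optimum that is hard to capture behaves like a linear function. It survives when a feasible direction is scaled far beyond the budget, whereas the value of a hyperedge saturates. Gradients at such distant points separate the two kinds of value, and allow us to collect both.

## 4 Inapproximability

In this section, we prove the next two theorems.

**Theorem 4.1.** *For every $m\in[0,1)$, $V\ge0$ and $W_2\ge W_1\ge0$, we have $\Gamma_m(V,W_1,W_2)\le\Psi_m(V,W_1,W_2)$.*

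**Theorem 4.2.** *Let $W>0$. Then $\Gamma_m(V,0,W)<\Phi_m(V,W)$ in each of the following cases.*

1. *$W<V$ and $(1-m)(1-s^*)>e^{s^*-1}$.*
2. *$W\ge V$ and $m<\frac{e-2}{e-1}$.*

Both theorems hold even against randomized algorithms with unbounded computation and $2^{o(n)}$ queries. The hard instances have explicit polytopes as constraints and objectives with bounded first and second derivatives. By Observation 2.1, $s^*\to0$ as $W$ increases to $V$. Hence, the first case of Theorem 4.2 occurs for every $m<1-1/e$.

### 4.1 A Family of Hard Instances

For weights $\lambda\in\mathbb R_{\ge0}^6$, define
$$R_\lambda(s,t,\omega)=\big[\lambda_1s+\lambda_2t+\lambda_6(1-t)\big]\omega+c\big[\lambda_3(1-e^{-1})+\lambda_4(1-e^{t-1})+\lambda_5(1-\omega)\big]$$
on the domain $s,t\in[0,1]$ and $0\le\omega\le c=(1-m)(1-s)$.

**Proposition 4.3.** *$\Gamma_m(\lambda_1+\lambda_2,\ \lambda_2+\lambda_3,\ \lambda_3+\lambda_4+\lambda_5+\lambda_6)\le\max R_\lambda$.*

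The proof starts from an instance of constant size. Fix a large integer $k$ and let $N=4k+1$. Name the coordinates of a vector $v\in[0,1]^N$ by $a_i,b_i,d_i,f_i$ (for $i\in[k]$) and $\eta$. Write $a=\sum_ia_i$, $d=\sum_id_i$, $f=\sum_if_i$ and $b=\frac1k\sum_ib_i$. The objective is

$$\begin{aligned}P(v)={}&\sum_{i=1}^k(\lambda_1a_i+\lambda_2d_i+\lambda_6f_i)(1-b_i)\\&+(1-\eta)\Big[\lambda_3\Big(1-\prod_i(1-d_i)(1-f_i)\Big)+\lambda_4\Big(1-\prod_i(1-f_i)\Big)+\lambda_5b\Big].\end{aligned}$$

On the cube, $P$ is non-negative and all its second derivatives are non-positive. The constraints are

$$\begin{aligned}\mathcal P_N&=\{v:\ a\le1,\ d=f=0,\ \eta=m+(1-m)a,\ b=(1-a)m+a(1-1/k)\},\\ \mathcal P_D&=\{v:\ a=\eta=0,\ d+f\le1\}.\end{aligned}$$

The function $P$ is invariant under cyclic shifts of the index $i$. Let $\bar v$ be the average of the $k$ shifts of $v$. Membership in $\mathcal P_N$ or $\mathcal P_D$ depends only on $\bar v$.

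**Lemma 4.4.** *This instance obeys (1) with the values $\lambda_1+\lambda_2$, $\lambda_2+\lambda_3$ and $\lambda_3+\lambda_4+(1-1/k)\lambda_5+\lambda_6$. On the other hand, $P(\bar v)\le\max R_\lambda+O(1/k)$ for every $v\in(\mathcal P_N+\mathcal P_D)\cap[0,1]^N$.*

*Proof.* For the first claim, let $q$, $p_1$ and $p_2$ be the characteristic vectors of $\{a_1,\eta,b_2,\dots,b_k\}$, $\{d_1\}$ and $\{f_1,b_2,\dots,b_k\}$, respectively.

For the second claim, let $s=a$. Feasibility implies $1-\eta=c$, $1-b\le c+1/k$ and $d+f\le1$. Moreover,
$$P(\bar v)=(\lambda_1s+\lambda_2d+\lambda_6f)(1-b)+c\big[\lambda_3(1-e^{-d-f})+\lambda_4(1-e^{-f})+\lambda_5b\big]+O(1/k).$$
The right hand side is at most $R_\lambda(s,1-f,\min\{1-b,c\})+O(1/k)$. ∎

The next lemma is a twice differentiable version of Lemma 3.2 of Vondrák [21]. We prove it in Appendix B.

**Lemma 4.5.** *For every $\varepsilon>0$, there are $\delta>0$ and a non-negative, twice continuously differentiable DR-submodular function $\hat P$ such that $|\hat P-P|\le\varepsilon$, and $\hat P(v)=\hat P(\bar v)$ whenever $\|v-\bar v\|_2\le\delta$.*

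*Proof of Proposition 4.3.* Fix $\varepsilon>0$, and choose $k$ so that both $O(1/k)$ errors in Lemma 4.4 are at most $\varepsilon$. Let $n=Nn'$, and view $x\in[0,1]^n$ as blocks $x^1,\dots,x^{n'}\in[0,1]^N$. Choose independent uniformly random cyclic shifts $\pi_1,\dots,\pi_{n'}$, and let
$$\xi(x)=\frac1{n'}\sum_j\pi_j(x^j),\qquad\bar\xi(x)=\overline{\xi(x)}.$$
The map $\bar\xi$ does not depend on the shifts.

Let $\mathcal K_N$ and $\mathcal K_D$ be the preimages of $\mathcal P_N$ and $\mathcal P_D$ under $\bar\xi$. Then $\mathcal K_D$ is down-closed. In every vector of $\mathcal K_N$, the $\eta$-coordinates average at least $m$. Setting all $\eta$- and $b$-coordinates to $m$, and the others to zero, gives a vector of $\mathcal K_N$. Hence, the parameter of the instance is exactly $m$.

Define the DR-submodular functions $F=\hat P\circ\xi+2\varepsilon$ and $F_0=\hat P\circ\bar\xi+2\varepsilon$. Every $v$ equals $\xi(x)$ for the vector with blocks $x^j=\pi_j^{-1}(v)$. Thus, by Lemma 4.4, $F$ obeys the promise stated in the proposition, while $F_0\le\max R_\lambda+4\varepsilon$ on $\mathcal K$.

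Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on $F_0$. Its queries and output do not depend on the shifts. For each such point $x$, Hoeffding's inequality gives
$$\Pr\big[\|\xi(x)-\bar\xi(x)\|_2\ge\delta\big]\le2Ne^{-2n'\delta^2/N}.$$
If none of these $Q+1$ events occurs, then $F$ and $F_0$ agree in a neighborhood of each of the points. The algorithm then behaves identically on $F$, and its output has value at most $\max R_\lambda+4\varepsilon$.

Since $F$ is bounded by a constant, the expected value of the output is at most $\max R_\lambda+4\varepsilon+o(1)$ when $Q=2^{o(n)}$. By averaging, this also holds for some fixed choice of the shifts. ∎

### 4.2 Choosing the Weights

*Proof of Theorem 4.1.* For $\kappa\in[0,V]$, take
$$\lambda_1=V-\kappa,\quad\lambda_2=\kappa,\quad\lambda_3=(W_1-\kappa)^+,\quad\lambda_4=W_2-\lambda_3,\quad\lambda_5=\lambda_6=0.$$
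The three values in Proposition 4.3 are then at least $V$, $W_1$ and $W_2$. The function $R_\lambda$ is maximized at $\omega=c$. Writing $\rho=e^{t-1}-e^{-1}\in[0,t]$, its value there is
$$r_\kappa(s,t)=(1-m)(1-s)\big[sV+(t-s)\kappa+\rho\,(W_1-\kappa)^++(1-e^{t-1})W_2\big].$$

This is convex in $\kappa$. By the definition of $R_\lambda$, it is also a product of two non-negative concave functions of $(s,t)$, and hence quasi-concave in $(s,t)$. Sion's minimax theorem [19] therefore gives
$$\min_\kappa\max_{s,t}r_\kappa(s,t)=\max_{s,t}\min_\kappa r_\kappa(s,t).$$

It remains to find, for each $(s,t)\in[0,1]^2$, a value $\kappa$ with $r_\kappa(s,t)\le\Psi_m$. Let $\psi(s,t)$ be the expression maximized in (3), including the factor $1-m$.

- If $s\le t-\rho$, then $r_0(s,t)=\psi(s,t)$.
- If $s>t-\rho$ and $W_1\ge V$, then $r_V(s,t)\le\psi(t-\rho,t)$.
- If $t-\rho<s\le t$ and $W_1<V$, then $r_{W_1}(s,t)=\psi(s,t)$.
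- If $s>t$ and $W_1<V$, then $r_V(s,t)\le\psi(t,t)$.

In the second and fourth cases, the two brackets are equal and only the factor $1-s$ changes. ∎

*Proof of Theorem 4.2.* Start with $\lambda=(V-\kappa,\kappa,0,W,0,0)$, where $\kappa=\min\{V,W\}e^{s^*-1}$. Since $\omega\le c$,
$$R_\lambda\le(1-m)(1-s)\big[(V-\kappa)s+\kappa t+W(1-e^{t-1})\big]. \tag{5}$$
In both cases, the bracket is uniquely maximized over $t$ at $t=s^*$.

We show that $\max R_\lambda=\Phi_m(V,W)$. We also exhibit a direction $\lambda'$ that preserves the three values in Proposition 4.3 and makes $R_{\lambda'}$ negative at every maximizer of $R_\lambda$. By compactness and the linearity of $R_\lambda$ in $\lambda$, this gives $\max R_{\lambda+\beta\lambda'}<\Phi_m(V,W)$ for small $\beta>0$. The perturbed weights are non-negative, so the theorem follows.

*Case 1.* At $t=s^*$, the bracket in (5) is the tangent line at $s^*$ to the bracket in (4). The right hand side of (5) is therefore a strictly concave quadratic in $s$, with value $\Phi_m(V,W)$ and derivative zero at $s^*$. At $s=t=s^*$, the coefficient of $\omega$ in $R_\lambda$ is $Vs^*>0$. Thus, the unique maximizer is $s=t=s^*$, $\omega=c$.

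For $\lambda'=(0,0,0,-1,1,0)$, the value of $R_{\lambda'}$ at this point is $c(e^{s^*-1}-c)$, which is negative by assumption.

*Case 2.* Here $s^*=0$, and (5) is at most $(1-m)(1-s^2)(1-1/e)W$. Hence, the maximizers are the points with $s=t=0$.

For $\lambda'=(0,0,0,m-2,1,1-m)$, the value of $R_{\lambda'}$ at these points is $(1-m)[1-(2-m)(1-1/e)]$, regardless of $\omega$. This is negative exactly when $m<\frac{e-2}{e-1}$. ∎

## 5 Offline and Online Maximization

The guarantees of our two algorithms are as follows. Recall that $c=(1-m)(1-s)$.

**Theorem 5.1.** *Let $s,\tau\ge0$ and $s+\tau\le1$. For comparators $(o,p)\in\mathcal K\times\mathcal K_D$, the following value is achievable:*
$$s\min\{c,e^{-s-\tau}\}\cdot F(o)+\min\{c(1-e^{-\tau}),\ \tau e^{-s-\tau}\}\cdot F(p). \tag{6}$$

**Theorem 5.2.** *Let $\delta\in(0,1/5]$, $1-m\le\delta^4/200$, $s\in[\delta,1/2]$ and $t\in[s,1-\delta]$. Put $\gamma_1=\min\{t-s,e^{t-1}-e^{-1}\}$ and $\gamma_2=1-e^{t-1}$. For comparators $(q,p_1,p_2)\in\mathcal K_N\times\mathcal K_D\times\mathcal K_D$ with $q+p_1\le\mathbf 1$, the following value is achievable:*
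$$(1-\delta)^2c\,\big[sF(q+p_1)+\gamma_1F(p_1)+\gamma_2F(p_2)\big].$$

An offline algorithm need not know $V$, $W_1$ or $W_2$, since it can try a grid of parameter values and keep the best output. Before proving the theorems, we combine them with Theorem 4.1.

**Corollary 5.3.** *Let $W_1\le W/e$. Then $\Gamma_m(V,W_1,W)=\Phi_m(V,W)$ whenever $(1-m)(1-s^*)\le1/e$, and in particular whenever $m\ge1-1/e$. The equality also holds when $W\ge V$ and $m\ge\frac{e-2}{e-1}$.*

*Proof.* The upper bound follows from Theorem 4.1 and Observation 2.1. For the lower bound, apply Theorem 5.1 with $s=s^*$ and $\tau=1-s^*$. If $c\le1/e$, then both minima in (6) equal their first arguments. In the last case of the corollary, $s^*=0$ and $c(1-1/e)\le1/e$. ∎

**Corollary 5.4.** *Uniformly over $V$ and $W_1\le W_2$, we have $(1-O((1-m)^{1/4}))\,\Psi_m\le\Gamma_m\le\Psi_m$.*

*Proof.* Let $\delta=(200(1-m))^{1/4}$, which we may assume is at most $1/5$. The maximum in (3) is attained with $s\le1/2$, since lowering a larger $s$ to $1/2$ decreases no coefficient. Moving the maximizer into the range of Theorem 5.2 costs $O(\delta)(1-m)\max\{V,W_2\}$. This is $O(\delta)\Psi_m$ because $\Psi_m\ge(1-m)\max\{V,W_2\}/4$. ∎

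### 5.1 Competing with the Two Optima

Here the state is a pair $(x,y)\in\mathcal K\times\mathcal K_D$, and the output is
$$w=\big((1-s)u+sx\big)\vee\big(\mathbf 1-e^{-sx-\tau y}\big).$$
This vector lies in the cube, and equals $(1-s)u+sx+(1-s)y'$ for some $\mathbf 0\le y'\le y$. Write $x=x_N+x_D$ with $x_N\in\mathcal K_N$ and $x_D\in\mathcal K_D$. Then $w$ is the sum of $(1-s)u+sx_N\in\mathcal K_N$ and $sx_D+(1-s)y'\in\mathcal K_D$, so it is feasible.

Theorem 5.1 now follows from Lemma 2.6 and the next lemma. Let $\alpha$ and $\gamma$ denote the two coefficients in (6).

**Lemma 5.5.** *$F(w)\succeq\alpha F(o)+\gamma F(p)$. This holds even if $x,y,o,p$ range over the whole cube.*

*Proof.* Let $T=s+\tau$. For $r\in[0,T]$, define
$$z(r)=\mathbf 1-(\mathbf 1-w)\odot e^{\min\{r,s\}x+(r-s)^+y},\qquad h(r)=(\mathbf 1-z(r))\odot\nabla F(z(r)).$$
The path starts at $z(0)=w$. It stays in the cube because $\mathbf 1-w\le e^{-sx-\tau y}$. Integrating the derivative of $e^{-r}F(z(r))$ gives
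$$F(w)=e^{-T}F(z(T))+\int_0^se^{-r}\big[F(z(r))+\langle h(r),x\rangle\big]dr+\int_s^Te^{-r}\big[F(z(r))+\langle h(r),y\rangle\big]dr.$$

Replacing $x$ by $o$ and $y$ by $p$ in the inner products adds a term of the form allowed by Definition 2.5. Hence, by Part 1 of Lemma 2.2,
$$F(w)\succeq\int_0^se^{-r}F(z(r)\oplus o)\,dr+\int_s^Te^{-r}F(z(r)\oplus p)\,dr.$$
By Lemma 2.3, it suffices to show, for every $i$, that $\phi_i(r)=e^{-r}(1-z_i(r))$ has integral at least $\alpha$ over $[0,s]$ and at least $\gamma$ over $[s,T]$.

If $w_i=1-e^{-sx_i-\tau y_i}$, then $1-z_i(r)\ge e^{r-T}$. Thus, $\phi_i\ge e^{-T}$, and the two integrals are at least $se^{-T}$ and $\tau e^{-T}$.

Otherwise, $w_i=(1-s)u_i+sx_i$, and
$$1-w_i\ge c+s(1-x_i)\ge ce^{s(1-x_i)}.$$
The second inequality holds because $c\le e^{-s}$ and $e^v-1\le ve^s$ for $v\in[0,s]$. It follows that $\phi_i(r)\ge c$ for $r\le s$, and $\phi_i(r)\ge ce^{s-r}$ for $r\ge s$. The two integrals are therefore at least $sc$ and $c(1-e^{-\tau})$. ∎

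Below we use the known special case $u=\mathbf 0$, $s=1/2$, $\tau=0$ of the lemma:
$$4F(x/2)\succeq F(o). \tag{7}$$

### 5.2 Competing with All Three Benchmarks

We now prove Theorem 5.2. The state is a triple $(x,y_1,y_2)\in\mathcal K_N\times\mathcal K_D\times\mathcal K_D$ with $x+y_1\le\mathbf 1$. We write $o=q+p_1$.

Let $w_0=(1-s)u+sx$. Let $J$ be the set of coordinates in which $w_0$ exceeds $1-\delta$, and let $I=[n]\setminus J$. A *path point* is a vector
$$z(\sigma,\tau_1,\tau_2)=\big(\mathbf 1-e^{-\sigma x-\tau_1y_1-\tau_2y_2}\big)_I,\qquad\sigma,\tau_1,\tau_2\in[0,1/\delta].$$
The output is $w=w_0\vee z^*$, where $z^*=z(s,t,1-t)$. It is feasible because $w_0\in\mathcal K_N$ and $\mathbf 0\le w-w_0\le ty_1+(1-t)y_2$.

The analysis uses three ways of fixing the coordinates in $J$, listed in increasing order:
$$H_0(v)=F\big(v_I+(1-\delta)\mathbf 1_J\big),\quad H_*(v)=F\big(v_I+(\mathbf 1-\delta(\mathbf 1-o))_J\big),\quad H_1(v)=F(v_I+\mathbf 1_J).$$
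The function $H_*$ depends on the comparator and is never queried. Corollary 2.4 gives
$$H_*(o)\ge\delta F(o),\qquad H_0(p_j)\ge\delta(1-\delta)F(p_j)\quad(j=1,2). \tag{8}$$
Part 2 of Lemma 2.2 and the non-negativity of $F$ give
$$H(b)-H(a)\ge H_1(b)-H_1(a)\ge-H_1(a)\qquad\text{for }a\le b\text{ and }H\in\{H_0,H_*\}. \tag{9}$$

All error terms below are multiples of
$$M=\max\big\{F(v):\ v\in[0,1]^n,\ \ v\le\tfrac2\delta(x+y_1+y_2)\text{ on }I,\ \ v\ge x\text{ on }J\big\}.$$
We first show that the output pays for these errors. This is the only step that needs $m$ to be close to $1$.

**Lemma 5.6.** *$F(w)\ge\frac c\delta\,[H_0(z^*)+13M]$.*

*Proof.* Let $\nu=c/\delta\le\delta^3/200$, and let $\zeta=z^*+(1-\delta)\mathbf 1_J\le w$. Define $w'\ge w$ by $w=\nu\zeta+(1-\nu)w'$. Then
$$(1-\nu)(\mathbf 1-w')=\mathbf 1-w-\nu(\mathbf 1-\zeta).$$
For $i\in J$, the right hand side is $1-w_i-c\ge s(1-x_i)$. For $i\in I$, we have $1-w_i\ge\min\{\delta,e^{-3/2}\}=\delta$, so the right hand side is at least $\delta/2$. In particular, $w'$ lies in the cube.

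Let $v$ attain $M$. The bounds just proved give $\mathbf 1-w'\ge\frac\delta2(\mathbf 1-v)$. Since $s$, $t$ and $1-t$ are all at least $\delta$, we also have $w\ge\frac\delta2(x+y_1+y_2)$ on $I$. As $w$ exceeds $1-\delta$ on $J$, it follows that $w'\ge\frac{\delta^2}4v$.

Corollary 2.4 now yields $F(w')\ge\delta^3M/8$. By concavity along the segment from $\zeta$ to $w'$,
$$F(w)\ge\nu H_0(z^*)+(1-\nu)\delta^3M/8\ge\nu\,[H_0(z^*)+13M].\qquad∎$$

**Lemma 5.7.** *Let $z$ be a path point, let $\mathbf 0\le z'\le z$ be computable from the state, and let $v\in\{q,p_1,p_2,o\}$. Then*
$$4M\succeq H_*(z),\qquad\text{and}\qquad H(z\oplus v)\succeq H(z'\oplus v)-4M\quad\text{for }H\in\{H_0,H_*\}.$$

*Proof.* Apply (7) to the DR-submodular function $F'(a)=F(z+(\mathbf 1-\delta a)_J)$, with state $\mathbf 1-x-y_1$ and comparator $\mathbf 1-o$. This is legitimate because $F'$ does not depend on $\theta^*$, and the difference of these two vectors is linear in $\theta^*-\theta$. We get
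$$4M\ge4F'\big((\mathbf 1-x-y_1)/2\big)\succeq F'(\mathbf 1-o)=H_*(z).$$

Next, let $\tilde v\in\{x,y_1,y_2,x+y_1\}$ be the part of the state that corresponds to $v$. Applying (7) to $H_1(z'\oplus\cdot)$ gives
$$4M\ge4H_1\big(z'\oplus(\tilde v/2)\big)\succeq H_1(z'\oplus v).$$
The second claim now follows from (9). ∎

The next lemma isolates the linear part of the objective. Its bounds hold at every path point, however distant. Let $\kappa=H_*(o)-H_*(q)$.

**Lemma 5.8.** *At every path point $z=z(\sigma,\tau_1,\tau_2)$,*
$$\frac{\partial H_0(z)}{\partial\sigma}\succeq H_*(q)-8M,\qquad\frac{\partial H_0(z)}{\partial\tau_1}\succeq\kappa-8M.$$

*Proof.* The derivatives of $H_0(z)$ in $\sigma$, $\tau_1$ and $\tau_2$ are the inner products of $(\mathbf 1-z)\odot\nabla H_0(z)$ with $x$, $y_1$ and $y_2$. Thus, as in Lemma 5.5,
$$\frac{\partial H_0(z)}{\partial\sigma}\succeq H_0(z\oplus q)-H_0(z),\qquad\frac{\partial H_0(z)}{\partial\tau_j}\succeq H_0(z\oplus p_j)-H_0(z). \tag{10}$$
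By Part 2 of Lemma 2.2 and Lemma 5.7 with $z'=\mathbf 0$,
$$H_0(z\oplus q)-H_0(z)\ge H_*(z\oplus q)-H_*(z)\succeq H_*(q)-8M.$$

Part 2 of Lemma 2.2 also gives $H_*(z\oplus q)-H_*(q)\le H_*(z)-H_*(z\odot q)\le H_*(z)$. Therefore,
$$\begin{aligned}H_0(z\oplus p_1)-H_0(z)&\ge H_*(z\oplus o)-H_*(z\oplus q)\\&\ge H_*(z\oplus o)-H_*(q)-H_*(z)\succeq\kappa-8M.\qquad∎\end{aligned}$$

Let $Z=z(0,1/\delta,0)$. Averaging the second bound of Lemma 5.8 over $\tau_1\in[0,1/\delta]$ gives
$$\delta H_0(Z)\succeq\kappa-8M. \tag{11}$$
We now show that the value at this distant point adds to the value of $p_j$.

**Lemma 5.9.** *For $\tau_1,\tau_2\in[0,1]$ and $j\in\{1,2\}$,*
$$H_0\big(z(0,\tau_1,\tau_2)\oplus p_j\big)\succeq(1-\delta)H_0(p_j)+\tau_1\cdot\delta H_0(Z)-5M.$$

*Proof.* The concavity of $1-e^{-r}$ gives $z(0,\tau_1,\tau_2)\ge\delta\tau_1Z$. Thus, by Lemma 5.7 and Part 1 of Lemma 2.2,
$$\begin{aligned}H_0\big(z(0,\tau_1,\tau_2)\oplus p_j\big)&\succeq H_0\big((\delta\tau_1Z)\oplus p_j\big)-4M\\&\ge(1-\delta\tau_1)H_0(p_j)+\delta\tau_1H_0(Z\oplus p_j)-4M.\end{aligned}$$
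Finally, (9) gives $H_0(Z\oplus p_j)\ge H_0(Z)-H_1(Z)\ge H_0(Z)-M$. ∎

*Proof of Theorem 5.2.* Choose $t_1\in[0,t]$ so that $e^{t-1}(1-e^{-t_1})=\gamma_1$. We reach $z^*$ in four stages. We raise $\tau_1$ to $t_1$, then $\tau_2$ to $1-t$, then $\tau_1$ to $t$, and finally $\sigma$ to $s$.

The first two stages follow $\zeta(r)=z(0,\min\{r,t_1\},(r-t_1)^+)$ for $0\le r\le T$, where $T=t_1+1-t$. Integrating the derivative of $e^{r-T}H_0(\zeta(r))$, and using (10) and Lemma 5.9, we get
$$\begin{aligned}H_0(\zeta(T))&\succeq\int_0^{t_1}e^{r-T}H_0(\zeta(r)\oplus p_1)\,dr+\int_{t_1}^Te^{r-T}H_0(\zeta(r)\oplus p_2)\,dr\\&\succeq(1-\delta)\big[\gamma_1H_0(p_1)+\gamma_2H_0(p_2)\big]+(t_1-\gamma_1)\,\delta H_0(Z)-5M.\end{aligned}$$
Here the weights in the two integrals sum to $\gamma_1$ and $\gamma_2$, and $\int_0^Te^{r-T}\min\{r,t_1\}\,dr=t_1-\gamma_1\ge0$.

We claim that $0\le s-t+t_1\le t_1-\gamma_1$. If $\gamma_1=t-s$, then the last two quantities are equal. Otherwise, $t_1=t$ and $s\le t-\gamma_1$. Since $H_0(Z)\ge0$, relation (11) now gives
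$$(t_1-\gamma_1)\,\delta H_0(Z)\succeq(s-t+t_1)(\kappa-8M).$$

For the last two stages, Lemma 5.8 gives
$$H_0(z^*)-H_0(\zeta(T))\succeq(t-t_1)(\kappa-8M)+s\,(H_*(q)-8M).$$

The total coefficient of $\kappa$ is $s$, and $\kappa+H_*(q)=H_*(o)$. The errors add up to $(5+16s)M\le13M$. Hence, by (8),
$$H_0(z^*)+13M\succeq\delta(1-\delta)^2\big[sF(o)+\gamma_1F(p_1)+\gamma_2F(p_2)\big].$$
All combinations above have total weight $O(1)$. The theorem follows from Lemmata 5.6 and 2.6. ∎

## 6 Conclusion

We have identified the function that should replace the guarantee of Mualem, Tukan & Feldman when $m$ is large. For the two optima, it is exact precisely from $m=1-1/e$ onwards. For all three benchmarks, it is exact in the limit $m\to1$.

Two questions remain. The first is whether $\Gamma_m=\Psi_m$ holds for all benchmarks at some fixed $m<1$. The second is the value of $\Gamma_m$ for small $m$, where the down-closed constant $\chi$ becomes relevant. For $m=0$ and small $W$, Theorem 4.1 and Theorem 5.1 (with $s=1/2$ and $\tau=\ln2-1/2$) give
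$$\tfrac14+0.087\,W\le\Gamma_0(1,0,W)\le\tfrac14+0.197\,W+O(W^2).$$
By contrast, (2) remains at $1/4$ for all $W\le1/2$.

## A Comparison with the Earlier Guarantee

**Proposition A.1.** *For every $m$, some choice of parameters in Theorem 5.1 gives at least the value (2).*

*Proof.* Given $t_s\le T$, take $s=1-e^{-t_s}$, $\tau=T-s$, $o=q+p_1$ and $p=p_2$. Then $c=(1-m)e^{-t_s}$, and so $\alpha\ge(1-m)e^{-T}(1-e^{-t_s})$.

Let $A=T-t_s+1-e^{s-t_s}$. Two applications of $e^v\ge1+v$ give
$$\tau\ge A,\qquad c(1-e^{-\tau})=(1-m)e^{-T}(e^{T-t_s}-e^{s-t_s})\ge(1-m)e^{-T}A.$$
Thus, $\gamma\ge(1-m)e^{-T}A$.

Comparing derivatives shows that $s\le\ln(1+t_s)$. Therefore,
$$1-e^{s-t_s}\ge1-(1+t_s)e^{-t_s}\ge\tfrac12t_s^2e^{-t_s}.$$
Hence, $\gamma$ is at least the sum of the coefficients of $W_1$ and $W_2$ in (2). The proposition follows since $W_2\ge W_1$. ∎

## B Proof of Lemma 4.5

We follow the idea of [21]. Let $\Delta(v)=P(v)-P(\bar v)$ and $\varrho=\|v-\bar v\|_2$. Hidden constants may depend on $P$. The vector $\nabla P(\bar v)$ is invariant under shifts, so $\nabla\Delta(v)=\nabla P(v)-\nabla P(\bar v)=O(\varrho)$. Since $\Delta(\bar v)=0$, we also have $\Delta(v)=O(\varrho^2)$.

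Fix a smooth function $\phi_0\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\beta>0$, let $\phi(v)=\phi_0(\beta\ln\varrho)$, with $\phi(v)=1$ when $\varrho=0$. The first derivatives of $\phi$ are $O(\beta/\varrho)$, and its second derivatives are $O(\beta/\varrho^2)$.

The function $P-\phi\Delta=(1-\phi)P(v)+\phi P(\bar v)$ is non-negative. By the above estimates, its Hessian is
$$(1-\phi)\nabla^2P(v)+\phi\,\nabla^2_v[P(\bar v)]+O(\beta).$$
Both Hessians on the right are entry-wise non-positive, because $v\mapsto\bar v$ is linear with non-negative coefficients. Hence, for a large enough constant $C$, the function
$$\hat P(v)=P(v)-\phi(v)\Delta(v)+C\beta\Big(N^2-\big(\textstyle\sum_jv_j\big)^2\Big)$$
is non-negative and DR-submodular. It differs from $P$ by $O(\beta+e^{-2/\beta})$, which is at most $\varepsilon$ for small $\beta$. Finally, $\hat P(v)=\hat P(\bar v)$ whenever $\varrho\le\delta=e^{-2/\beta}$. ∎
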